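\documentclass[a4paper,11pt]{article}
\usepackage{lmodern}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Difference constraints with $k$ values to be chosen, or with values in intervals: a faster algorithm and tight conditional lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cifuentes, Soulignac, and Terlisky showed that $m$ difference constraints on $n$ unknowns can be solved over $k$ prescribed values in $O(n+km)$ time. When the $k$ values must also be chosen, we solve the problem in $O(n+m^{k-1})$ time for every fixed $k\geq 3$. The exponent $k-1$ is optimal unless exhaustive search for CNF-SAT, with clauses of unbounded width, can be improved exponentially. Under an analogous hypothesis for $\forall\exists$ formulas, we also prove that the known quadratic algorithms have the optimal exponent on sparse instances of three problems: difference constraints over two or more prescribed disjoint bounded intervals of positive length, mixed-integer difference constraints, and minimum period retiming.
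\end{abstract}

\section{Introduction}

Consider a set $X$ of unknowns $x_1,\ldots,x_n$ and a family $S$ of $m$ inequalities $x_i-x_j\leq b$, each with its own real \emph{bound} $b$. The pair $(X,S)$ is called a \emph{system of difference constraints}. As in~\cite{CST}, any function $s\colon X\to\mathbb{R}$ is a \emph{solution}. It is \emph{feasible} if all the inequalities hold, and it is \emph{restricted} to $D$ if its image lies in $D$. We call $s$ \emph{$k$-valued} when its image has at most $k$ elements.

If $D$ is an interval, then finding a feasible solution restricted to $D$ is a shortest path problem, which randomized algorithms solve in almost linear time~\cite{BNW,HLLZ}. If $D$ has $k$ elements, then Fishburn's algorithm~\cite{Fishburn} applies, and Cifuentes, Soulignac, and Terlisky~\cite{CST} implemented it in $O(n+km)$ time. Their bound is linear for each fixed $k$. It depends on two features of $D$: its elements are known in advance, and they are isolated points. In this article we determine the cost of giving up either one.

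Neither feature is present in the main application of Fishburn's algorithm. In multi-domain clock skew scheduling, as posed by Ravindran, Kuehlmann, and Sentovich~\cite{RKS}, the designer receives only the number $k$ of clock shifts and has to select them. Moreover, a register may be allowed to lag behind its shift by a given amount, which turns each point of $D$ into an interval. For a fixed clock period and no lag, the task is to find a feasible $k$-valued solution. Kohira and Takahashi~\cite{KT} do this in linear time for $k=2$. Li, Lu, and Zhou~\cite{LLZ} proved NP-completeness when $k$ is part of the input, and gave an exact algorithm that enumerates candidates for $D$. Testing with~\cite{CST} each of the $O(m^{k-1})$ sets determined by $k-1$ tight constraints takes $O(n+m^k)$ time, and we know of no better bound for fixed $k\geq3$.

For prescribed intervals, the best algorithms we know of are quadratic on sparse systems. Comin and Rizzi~\cite{CR} handle a union of $k$ intervals in $O(nm+n^2\log n+kn^2)$ time. Leiserson and Saxe~\cite{LS88} need $O(n(n+m))$ time, up to a logarithmic factor, for \emph{mixed-integer} systems, where some specified unknowns must be integers. Their motivation was \emph{retiming}, in which the clock period is minimized by moving the registers. They solve it in $O(nm\log n)$ time for a circuit with $n$ gates and $m$ wires~\cite{LS91}. We are not aware of superlinear lower bounds for these three problems, even conditional ones.

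Our lower bounds rest on two hypotheses about formulas with $\nu$ variables and $M$ occurrences of literals. Each says that a problem cannot be solved in $2^{(1-\varepsilon)\nu}(\nu+M)^{O(1)}$ time for any $\varepsilon>0$.
\begin{itemize}
 \item In the \emph{CNF hypothesis}~\cite{Cygan}, the problem is the satisfiability of a CNF formula with clauses of unbounded width. This hypothesis is still open after the recent refutation of the Exponential Time Hypothesis; see~\cite[Section~1.2]{MIT}.
 \item In the \emph{$\forall\exists$ hypothesis}, the problem is to decide $\forall\xi\,\exists\zeta\,\varphi(\xi,\zeta)$, where $\varphi$ is any formula over $\wedge,\vee,\neg$, and each of $\xi,\zeta$ has $\nu/2$ variables. This weakens a hypothesis of Abboud et al.~\cite{ABHS}, which concerned CNF formulas of bounded width and fell with that refutation. We know of no algorithm that violates the weaker version, but it has received less study than the CNF hypothesis.
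\end{itemize}

For each fixed $k\geq3$, we find a feasible $k$-valued solution in $O(n+m^{k-1})$ time (Theorem~\ref{thm:algorithm}), and we show that the CNF hypothesis rules out every smaller exponent (Theorem~\ref{thm:values}). For the three problems of the third paragraph, the $\forall\exists$ hypothesis rules out every exponent below $2$, while from the CNF hypothesis we obtain only $7/6$ (Theorem~\ref{thm:intervals}). In particular, let $D$ be a fixed finite union of closed bounded intervals with rational endpoints. Under either hypothesis, almost linear time is possible over $D$ if and only if $D$ is finite or is an interval.

The lower bounds are stated in terms of $n+m$, so it is on sparse instances that they are tight. Our reductions are deterministic, and the rational numbers they produce have $O(\log(n+m))$ bits. Arithmetic operations and comparisons are counted as single steps.

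\section{An efficient algorithm for choosing the values}

Fix $k\geq3$; in this section and the next, hidden constants depend on $k$. After $O(n+m)$ time we may ignore the unknowns that occur in no constraint, so $n=O(m)$. By repeating a constraint, assume that $m=2^h-1$. Number the constraints so that their bounds are $b_1\leq\ldots\leq b_m$, and let $b_0=-\infty$ and $b_{m+1}=\infty$. A \emph{domain} is a vector $d$ with $0=d_1\leq\ldots\leq d_k$. Feasibility is invariant under translations, so our goal is a domain to whose entries some feasible solution is restricted.

We use the standard encoding of monotone constraints as implications~\cite{HN}. Take a vertex $(i,a)$ for $1\leq i\leq n$ and $1\leq a\leq k+1$, to be read as $x_i\geq d_a$. Merge all the vertices $(i,1)$ into a source $\sigma$, and all the vertices $(i,k+1)$ into a sink $\tau$. If the $t$-th constraint is $x_i-x_j\leq b_t$, then for $1\leq a,c\leq k$ there is an arc $(t,a,c)$ from $(i,a)$ to $(j,c+1)$. This arc is \emph{active} for $d$ when $d_a-d_c>b_t$.

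\begin{lemma}\label{lem:graph}
Some feasible solution is restricted to the entries of $d$ if and only if no path of active arcs leads from $\sigma$ to $\tau$. In that case, one is obtained in $O(m)$ time.
\end{lemma}

\begin{proof}
Suppose $s(x_i)=d_{a(i)}$ is feasible. If $a\leq a(i)$ and the arc $(t,a,c)$ from $(i,a)$ to $(j,c+1)$ is active, then $d_{a(j)}\geq d_a-b_t>d_c$, so $c+1\leq a(j)$. Hence no active arc leaves $\{(i,a)\mid a\leq a(i)\}$, a set that contains $\sigma$ but not $\tau$. Conversely, suppose $\tau$ is unreachable, and let $a(i)\leq k$ be the largest $a$ such that $(i,a)$ is reachable. If $s(x_i)=d_{a(i)}$ violated $x_i-x_j\leq b_t$, then $(j,a(j)+1)$ would be reachable.
\end{proof}

To avoid one graph search per domain, we split the domains recursively, as in a hierarchical cutting~\cite{Chazelle}. At the same time we shrink the graph to the endpoints of the arcs whose status is undecided, an idea from offline dynamic graph algorithms~\cite{Eppstein}.

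Let $0\leq j\leq h$ and $w=2^{h-j}$, and let $P$ be a $k\times k$ matrix with entries in $\{0,\ldots,2^j-1\}$. A domain $d$ \emph{belongs} to $P$ at depth $j$ if
\begin{equation}\label{eq:cell}
 b_{wP_{ac}}<d_a-d_c\leq b_{w(P_{ac}+1)}\qquad\text{for all }1\leq a,c\leq k.
\end{equation}
If some domain belongs to $P$, then $P$ is a \emph{cell} of depth $j$. Its \emph{children} are the cells of depth $j+1$ of the form $2P+E$, for a $0/1$ matrix $E$. Every domain belongs to exactly one cell of each depth, and each of these cells is a child of the previous one. Since \eqref{eq:cell} has constant size, Fourier--Motzkin elimination decides in $O(1)$ time whether $P$ is a cell, and provides a domain when it is.

An arc $(t,a,c)$ is \emph{sure} in $P$ if $t\leq wP_{ac}$, and it is \emph{open} if $wP_{ac}<t<w(P_{ac}+1)$. For every domain in $P$, the sure arcs are active, and the arcs that are neither sure nor open are inactive. Let $V(P)$ consist of $\sigma$, $\tau$, and the endpoints of the open arcs. There are $k^2(w-1)$ open arcs, thus $|V(P)|=O(w)$.

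\begin{algorithm}
\caption{Search for a $k$-valued solution}\label{alg:cells}
\begin{algorithmic}[1]
 \Require A system $(X,S)$ with bounds $b_1\leq\ldots\leq b_m$, where $m=2^h-1$
 \Ensure A feasible $k$-valued solution, or $\bot$ if there is none
 \State \textbf{let} $P_0$ be the cell of depth $0$ and $R_0$ be the identity relation on $V(P_0)$
 \State \Call{Visit}{$P_0,R_0$}
 \State \Return $\bot$
 \Procedure{Visit}{$P,R$}
  \If{$P$ has depth $h$}
   \If{$(\sigma,\tau)\notin R$}\label{step:test}
    \State stop, and output the solution of Lemma~\ref{lem:graph} for a domain in $P$
   \EndIf
  \Else
   \ForAll{children $Q$ of $P$}
    \State \textbf{let} $A$ be the set of arcs that are open in $P$ and sure in $Q$
    \State \textbf{let} $R'$ be the transitive closure of $R\cup A$, restricted to $V(Q)$\label{step:closure}
    \State \Call{Visit}{$Q,R'$}
   \EndFor
  \EndIf
 \EndProcedure
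\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:algorithm}
For every fixed $k\geq3$, a deterministic algorithm finds a feasible $k$-valued solution, or reports that there is none, in $O(n+m^{k-1})$ time. More precisely:
\begin{enumerate}[a)]
 \item Algorithm~\ref{alg:cells} is correct.
 \item For $k\geq4$, Algorithm~\ref{alg:cells} takes $O(m^{k-1})$ time.
 \item For $k=3$, the problem is solved by $O(m)$ sweeps that take $O(m)$ time each.
\end{enumerate}
\end{theorem}

\begin{proof}
We first establish an invariant: in every call to \textsc{Visit}, $R$ consists of the pairs $(u,v)$ of vertices of $V(P)$ such that a path of arcs sure in $P$ leads from $u$ to $v$. The path may be empty, and it may use vertices outside $V(P)$. The invariant holds for $P_0$, where no arc is sure. If $Q$ is a child of $P$, then $V(Q)\subseteq V(P)$, and the arcs sure in $Q$ are those sure in $P$ together with $A$. Take a path of such arcs between two vertices of $V(Q)$, and delete its arcs in $A$. The remaining pieces use only arcs sure in $P$, and their ends lie in $V(P)$, so they are recorded in $R$. Conversely, every pair in $R\cup A$ is joined by a path of arcs sure in $Q$. Therefore, Step~\ref{step:closure} preserves the invariant.\hfill$\triangle$

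a) A cell of depth $h$ has no open arcs, so its sure arcs are exactly the active arcs of each of its domains. By the invariant and Lemma~\ref{lem:graph}, Step~\ref{step:test} succeeds if and only if these domains admit a feasible solution. Every domain belongs to some cell of depth $h$, and all these cells are visited before $\bot$ is returned.

b) The cell of depth $j$ that contains $d$ is determined by the position of $d$ relative to at most $k^2 2^j$ hyperplanes of $\mathbb{R}^{k-1}$. Their arrangement has $O(2^{j(k-1)})$ faces, which bounds the number of cells of depth $j$. Each cell is visited at most once and has $O(1)$ children. The transitive closure of a relation on $O(w)$ vertices is computed in $O(w^{2.81})$ time~\cite{FM}, and this dominates the work done for each child. As $k-1>2.81$, the total time is
\[
 O\Biggl(\sum_{j=0}^{h}2^{j(k-1)}\,2^{2.81(h-j)}\Biggr)=O\bigl(2^{h(k-1)}\bigr)=O(m^{k-1}).
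\]

c) Let $B=\{0,|b_1|,\ldots,|b_m|\}$. Given a feasible solution with values $d_1\leq d_2\leq d_3$, lower all the unknowns of the middle class together, until they reach $d_1$ or a constraint between this class and another one is tight. Then $d_2-d_1\in B$ or $d_3-d_2\in B$. Replacing every unknown by its negative exchanges the two cases. Hence it suffices to try each $d_2\in B$, both for the system and for its mirror image.

Fix $d_2$, and let $d_3$ grow from $d_2$. Only two kinds of arcs change their status. For $c<3$, the arc $(t,3,c)$ becomes active as soon as $d_3>d_c+b_t$. For $a<3$, the arc $(t,a,3)$, which ends at $\tau$, becomes inactive at $d_3=d_a-b_t$. These events form four sorted lists that are merged in $O(m)$ time. We maintain the set $U$ of vertices other than $\tau$ that are reachable from $\sigma$ without passing through $\tau$, and the number of active arcs from $U$ to $\tau$. The set $U$ only grows, so an incremental search maintains both in $O(m)$ total time. By Lemma~\ref{lem:graph}, we need a moment when the number is zero. It is enough to test $d_3=d_2$ and the moments when an arc becomes inactive, because between them arcs are only added.
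\end{proof}

\section{A matching lower bound}

We split the variables of a formula into $k-1$ blocks, as in~\cite{PW}, and encode the assignment of each block by a gap between two consecutive values.

\begin{theorem}\label{thm:values}
Assume the CNF hypothesis. For all fixed $k\geq3$ and $\varepsilon>0$, no algorithm decides in $O((n+m)^{k-1-\varepsilon})$ time whether a system with integer bounds has a feasible $k$-valued solution.
\end{theorem}

\begin{proof}
Let $\varphi$ be a CNF formula, padded so that $k-1$ divides $\nu$. Split its variables into $k-1$ blocks of equal size, let $N=2^{\nu/(k-1)}$, and identify the assignments of each block with the integers $N+1,\ldots,2N$. We write $u\xrightarrow{c}v$ for the constraint $v\geq u+c$.

The system has unknowns $y_1,\ldots,y_k$, subject to $N+1\leq y_{a+1}-y_a\leq 2N$. Each clause $C$ has its own unknowns $z_2,\ldots,z_k$. For every block $a$ and every assignment $t$ of this block that makes no literal of $C$ true, we add the following chain, whose inner unknowns are new:
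\begin{align*}
 &y_1\xrightarrow{\,t+1\,}u\xrightarrow{\,-2N\,}u'\xrightarrow{\,1-t\,}u''\xrightarrow{\,1\,}z_2 &&\text{if }a=1,\\
 &z_a\xrightarrow{\,1-t\,}u\xrightarrow{\,-2N\,}u'\xrightarrow{\,t+1\,}z_{a+1} &&\text{if }2\leq a\leq k-1.
\end{align*}
Also add $N$ isolated unknowns, so that the bounds have $O(\log n)$ bits. Then $n+m=O(MN)$. For a solution $s$, write $d_a=s(y_a)$ and $g_a=d_{a+1}-d_a$. The constraints on the $y_a$ give
\begin{equation}\label{eq:gaps}
 1\leq g_a\leq 2N\qquad\text{and}\qquad d_{a+2}-d_a>2N+1\geq t+1.
\end{equation}

Suppose $s$ is feasible and $k$-valued. Then its values are exactly $d_1<\ldots<d_k$. Let $t_a=\lfloor g_a\rfloor$, so that $t_a-1<g_a<t_a+1$. We claim that $(t_1,\ldots,t_{k-1})$ satisfies $\varphi$. If it falsifies $C$, then $C$ has a chain for each $t_a$. Along the chain for $t_1$ we obtain, one after the other,
\[
 s(u)>d_2,\qquad s(u')\geq d_3-2N>d_1,\qquad s(u'')\geq d_2+1-t_1>d_1,\qquad s(z_2)\geq d_2+1>d_2.
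\]
Now let $2\leq a\leq k-1$ and suppose $s(z_a)>d_a$. The chain for $t_a$ gives
\[
 s(u)\geq d_{a+1}+1-t_a>d_a,\qquad s(u')\geq d_{a+1}-2N>d_{a-1},\qquad s(z_{a+1})\geq d_a+t_a+1>d_{a+1}.
\]
By induction $s(z_k)>d_k$, which is impossible.

Conversely, let $(g_1,\ldots,g_{k-1})$ be an assignment that satisfies $\varphi$, and set $s(y_a)=d_a=g_1+\ldots+g_{a-1}$. For each clause $C$, select a block $c$ such that $g_c$ makes a literal of $C$ true. Thus $t\neq g_c$ in every chain of $C$ for block $c$. Set $s(z_a)=d_{a+1}$ for $a\leq c$, and $s(z_a)=d_a$ for $a>c$. The inner unknowns of the chain for $a$ and $t$ take these values:
\[
\begin{array}{l|l|ccc}
 \text{block}&\text{case}&u&u'&u''\\\hline
 a=1& c>1&d_3&d_2&d_2\\
 a=1& c=1\text{ and }t+1\leq g_1&d_2&d_1&d_1\\
 a=1& c=1\text{ and }t-1\geq g_1&d_3&d_2&d_1\\
 a\geq2& a<c,\text{ or }a=c\text{ and }t+1\leq g_a&d_{a+1}&d_a&\\
 a\geq2& a>c,\text{ or }a=c\text{ and }t-1\geq g_a&d_a&d_{a-1}&
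\end{array}
\]
An arrow labeled $1$ goes up one gap, and an arrow labeled $-2N$ goes down one gap. An arrow labeled $t+1$ goes up two gaps, or one gap of size at least $t+1$. An arrow labeled $1-t$ joins equal values, or goes down one gap of size at most $t-1$. By~\eqref{eq:gaps}, $s$ is feasible.

We may assume $\varepsilon<1$. An algorithm as in the statement would then decide the satisfiability of $\varphi$ in $2^{(1-\varepsilon/(k-1))\nu}(\nu+M)^{O(1)}$ time.
\end{proof}

These systems do arise from circuits. For a clock period $T$, a path of delay $T-b$ from register $i$ to register $j$ imposes $x_i-x_j\leq b$ and $x_j-x_i\leq T-b$. When $T=4kN$, all the delays are positive and the solution built above also satisfies the constraints of the second kind. So Theorem~\ref{thm:values} applies to multi-domain clock skew scheduling itself.

\section{Intervals, integers, and retiming}

Following~\cite{LS91}, a \emph{circuit} is a digraph whose vertices, the \emph{gates}, have nonnegative delays. Each arc $uv$ carries $w(uv)\geq0$ registers, and every cycle carries at least one. A \emph{retiming} assigns an integer $r(v)$ to each gate, and replaces $w(uv)$ by $w(uv)+r(v)-r(u)$, which must be nonnegative. Its \emph{period} is the largest total delay of a path left without registers.

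\begin{theorem}\label{thm:intervals}
Let $D$ be a fixed finite union of closed bounded intervals with rational endpoints, which is neither finite nor an interval. Consider any of these decision problems:
\begin{enumerate}[(1)]
 \item whether a system has a feasible solution restricted to $D$;
 \item whether a system has a feasible solution in which some specified unknowns are integers;
 \item whether a circuit with $n$ gates and $m$ arcs has a retiming whose period is at most a given $T$.
\end{enumerate}
For every $\varepsilon>0$:
\begin{enumerate}[a)]
 \item Under the $\forall\exists$ hypothesis, the problem cannot be solved in $O((n+m)^{2-\varepsilon})$ time.
 \item Under the CNF hypothesis, the problem cannot be solved in $O((n+m)^{7/6-\varepsilon})$ time.
\end{enumerate}
\end{theorem}

The proof goes through an intermediate problem. A \emph{distance test} consists of a digraph $G$, an integer $\theta\geq0$, and pairs of vertices $(u_a,v_a)$ for $1\leq a\leq N$. The vertices of $G$ lie in layers $0,\ldots,h$. Each arc $e$ goes from one layer to the next and has an integer length $\ell(e)\geq0$. Every $u_a$ is in layer $0$, and every $v_a$ is in layer $h$. Pair $a$ is \emph{far} if $\dist(u_a,v_a)>\theta$, possibly because the distance is infinite. The \emph{size} of the test is its total number of vertices, arcs, and pairs.

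\begin{lemma}\label{lem:three}
A distance test of size $\mu$ can be transformed in $O(\mu)$ time into an instance of any of (1)--(3) that has $n+m=O(\mu)$ and whose answer is affirmative if and only if some pair is far.
\end{lemma}

\begin{proof}
Problems (1) and (2) share a construction. Given $\alpha<\beta$ and $p<p'$, let
\[
 K=\theta+1,\qquad \eta=\frac{\min\{\beta-\alpha,\,p'-p\}}{NK},\qquad \lambda_a=p+\eta Ka\quad(0\leq a\leq N).
\]
Take unknowns $z_0,\ldots,z_N$, and an unknown $x_v$ for each vertex $v$. For every arc $uv$ and every $1\leq a\leq N$, impose
\begin{equation}\label{eq:system}
 x_u-x_v\leq\eta\,\ell(uv),\qquad z_{a-1}-x_{u_a}\leq\beta-\lambda_a,\qquad x_{v_a}-z_a\leq\lambda_{a-1}-\alpha.
\end{equation}
This system has two properties:
\begin{enumerate}[(i)]
 \item if a feasible solution has $s(z_{a-1})-s(z_a)\geq\beta-\alpha$, then pair $a$ is far;
 \item if pair $a$ is far, then some feasible solution has $s(z_c)=\beta$ for $c<a$, $s(z_c)=\alpha$ for $c\geq a$, and $s(x_v)\in[p,p']$ for all $v$.
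\end{enumerate}
For (i), add the two constraints of pair $a$ to those of a path of length $L$ from $u_a$ to $v_a$. The result is $s(z_{a-1})-s(z_a)\leq\beta-\alpha+\eta(L-K)$, so $L\geq K$.

For (ii), let $s(x_v)=\lambda_a-\eta\min\{K,\dist(u_a,v)\}$, which lies in $[\lambda_{a-1},\lambda_a]$. The constraints of the arcs hold by the triangle inequality, and those of pair $a$ hold with equality. For $c<a$, pair $c$ requires $s(x_{u_c})\geq\lambda_c$ and $s(x_{v_c})\leq\lambda_{c-1}+\beta-\alpha$. For $c>a$, it requires $s(x_{u_c})\geq\lambda_c-(\beta-\alpha)$ and $s(x_{v_c})\leq\lambda_{c-1}$. All of these hold because the $\lambda_c$ increase and $\lambda_N-\lambda_0\leq\beta-\alpha$.\hfill$\triangle$

(1) Choose rationals with $[p,p']\subseteq D$, and $\alpha,\beta\in D$ with no element of $D$ strictly between them. Add two unknowns $y,y'$ with $y-z_0\leq\min D-\beta$ and $z_N-y'\leq\alpha-\max D$. A feasible solution restricted to $D$ has $s(z_0)\geq\beta$ and $s(z_N)\leq\alpha$. Hence $s(z_{a-1})\geq\beta$ and $s(z_a)\leq\alpha$ for some $a$, and (i) applies. For the converse, extend the solution in (ii) with $s(y)=\min D$ and $s(y')=\max D$.

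(2) Take $\alpha=p=0$ and $\beta=p'=1$. Require every $z_a$ to be an integer, and add $z_N-z_0\leq-1$. Then $s(z_{a-1})-s(z_a)\geq1$ for some $a$, and (i) applies. The converse is (ii).

(3) Let $W$ be the largest length. Finite distances are at most $hW$, so we may assume $\theta\leq hW$. Put $J=hW+1$ and $T=(N+1)J+hW-\theta-1$. Each vertex of $G$ becomes a gate of delay $0$, and each arc $e$ is subdivided by a gate of delay $W-\ell(e)$. For each $a$, add gates $p_a$, $q_a$, $z_a$ with respective delays $aJ$, $(N+1-a)J$, $T$, and add the arcs $p_au_a$, $v_aq_a$, $q_az_a$. None of the arcs so far carries a register. Finally, add $z_ap_{a+1}$ with three registers for $a<N$, and $z_Np_1$ with two.

A path from $p_a$ to $q_c$ that crosses $G$ once, along a path of length $L$, has delay $(N+1+a-c)J+hW-L$. If $a=c$, this exceeds $T$ exactly when $L\leq\theta$. If $a<c$, it is at most $NJ+hW\leq T$.

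Suppose no pair is far. Join each $p_a$ to $q_a$ through a shortest path of $G$, to obtain a closed walk through $p_1,q_1,z_1,\ldots,p_N,q_N,z_N$. These gates cut the walk into $3N$ paths, each of delay greater than $T$. So period $T$ requires $3N$ registers on the walk, counted with multiplicity. The walk has $3N-1$, and retiming does not change this number.

Suppose pair $a$ is far. Let $r(p_c)=-1$ for $c>a$, let $r(q_c)=1$ for $c<a$, let $r(z_c)=r(q_c)+1$ for all $c$, and let $r$ be zero elsewhere. After this retiming, every arc incident to a gate $z_c$ has one register. So do $p_cu_c$ for $c>a$ and $v_cq_c$ for $c<a$, and the other arcs have none. A path without registers that contains both $p_c$ and $q_{c'}$ therefore has $c\leq a\leq c'$, and its delay is at most $T$ by the computation above. Any other path without registers is a single gate $z_c$ or has delay at most $NJ+hW$. Hence the period is $T$.
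\end{proof}

It remains to encode formulas as distance tests. The difficulty is that a path has to consult an assignment many times, while the graph has too few vertices to store it. We let the path guess a part of the assignment at each step, and use convexity to penalize inconsistent guesses. The convexity argument goes back to Behrend~\cite{Behrend}. Grids whose straight paths are the unique shortest ones appear in~\cite{CE}, and moving one coordinate at a time is taken from Hesse~\cite{Hesse}. Branching programs were used as the source of fine-grained reductions in~\cite{AHVW}.

\begin{lemma}\label{lem:formula}
Let $\varphi$ be a formula over $\wedge,\vee,\neg$ with $\nu$ variables and $M$ occurrences of literals. The following distance tests can be built in $(\nu+M)^{O(1)}$ time per unit of size, with $\theta$ and all lengths polynomial in the size.
\begin{enumerate}[a)]
 \item For every fixed $q\geq1$, a test of size $O(M^{q+2}\,2^{(1+1/q)\nu/2})$ that has no far pair if and only if $\forall\xi\,\exists\zeta\,\varphi(\xi,\zeta)$, where $\xi$ and $\zeta$ are the two halves of the variables.
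 \item A test of size $O(M^4\,2^{6\nu/7})$ that has a far pair if and only if $\varphi$ is satisfiable.
\end{enumerate}
\end{lemma}

\begin{proof}
Push the negations to the leaves, and evaluate $\varphi$ from left to right, skipping the subformulas that cannot affect the result. This is a branching program whose set of states $\Gamma$ consists of the $M$ literal occurrences and two final states, true and false. From its initial state $\gamma_0$, it reaches a final state after at most $M$ moves. To \emph{advance} on a set of variables with given values is to make one move if the current literal is on one of these variables, and to stay otherwise.

Both tests are based on the same graph. Let $q,L\geq1$, let $\Lambda\subset\mathbb{Z}^2$ be finite, and let $f_{l,i}\colon\Gamma\times\Lambda\to\Gamma$ be partial functions for $0\leq l<L$ and $1\leq i\leq q$. An \emph{input} is a pair $o,t\in\mathbb{Z}^q$ with $(o_i,t_i)\in\Lambda$ for all $i$. Its \emph{run} starts at $\gamma_0$ and applies the maps $f_{l,i}(\cdot,o_i,t_i)$ in lexicographic order of $(l,i)$. The $q$ steps with the same $l$ form a \emph{round}.

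Let $Z$ be a finite set that contains $o'+lt'$ for all $(o',t')\in\Lambda$ and $0\leq l\leq L$. The graph has layers $0,\ldots,Lq$, each a copy of $Z^q\times\Gamma$. Consider a vertex $(z,\gamma)$ in layer $lq+i-1$. For each $(o',t')\in\Lambda$ such that $z_i=o'+lt'$ and $f_{l,i}(\gamma,o',t')$ is defined, this vertex has an arc of length $(t')^2$ to the next layer. The arc adds $t'$ to $z_i$ and replaces $\gamma$ by $f_{l,i}(\gamma,o',t')$. There are $(Lq+1)|Z|^q|\Gamma|$ vertices and at most $Lq|Z|^{q-1}|\Lambda||\Gamma|$ arcs. We claim:
\begin{enumerate}
 \item[$(*)$] For every input $(o,t)$ and state $\gamma$, the distance from $(o,\gamma_0)$ in the first layer to $(o+Lt,\gamma)$ in the last is at least $L\|t\|^2$. Equality holds if and only if the run of $(o,t)$ is defined and ends at $\gamma$.
\end{enumerate}
Indeed, let $t^{(l)}\in\mathbb{Z}^q$ be the displacement of a path between these vertices during round $l$. The displacements add up to $Lt$, so the length of the path is
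\[
 \sum_{l=0}^{L-1}\|t^{(l)}\|^2=L\|t\|^2+\sum_{l=0}^{L-1}\|t^{(l)}-t\|^2.
\]
It equals $L\|t\|^2$ exactly when $t^{(l)}=t$ for all $l$. In that case, the arc taken at step $(l,i)$ has $t'=t_i$ and starts at $z_i=o_i+lt_i$, so $o'=o_i$. The states on the path are then those of the run. Conversely, a run that ends at $\gamma$ yields such a path.\hfill$\triangle$

Below, $[B]$ stands for $\{0,\ldots,B-1\}$, and we add $O(1)$ dummy variables so that the exponents are integers.

a) Let $B=2^{\nu/(2q)}$, and regard $\xi,\zeta$ as elements of $[B]^q$. Take
\[
 L=M,\qquad \Lambda=\{(L\xi',\,\zeta'-\xi')\mid \xi',\zeta'\in[B]\},\qquad Z=[LB].
\]
An element of $\Lambda$ determines $\xi'$ and $\zeta'$. Let $f_{l,i}$ advance on the variables of $\xi_i$ and $\zeta_i$, with these two values. Every round makes a move until a final state is reached, so the run of $(L\xi,\zeta-\xi)$ ends at the value of $\varphi(\xi,\zeta)$.

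Give the name $\zeta$ to the vertex $(L\zeta,\text{true})$ of the last layer, and append $q$ layers that are copies of $[B]^q$. An arc into the $i$-th new layer replaces the $i$-th coordinate $\zeta'$ by any $\xi'\in[B]$, and has length $L(B^2-(\zeta'-\xi')^2)$. The only path from $\zeta$ to the vertex $\xi$ of the final layer has length $LqB^2-L\|\zeta-\xi\|^2$.

Let $\theta=LqB^2$. For each $\xi$, pair the vertex $(L\xi,\gamma_0)$ of the first layer with the vertex $\xi$ of the final layer. Every path between them passes through some $\zeta$. By $(*)$, the shortest one through $\zeta$ has length at least $\theta$, with equality if and only if $\varphi(\xi,\zeta)$ is true. So the pair is far if and only if no $\zeta$ satisfies $\varphi(\xi,\zeta)$. The size is $O(M^{q+2}B^{q+1})$.

b) Let $B=2^{\nu/7}$, and take
\[
 q=2,\qquad L=MB,\qquad \Lambda=[B^2]\times[B],\qquad Z=[(M+1)B^2].
\]
There are $B^6$ inputs, so an assignment can be written as $(j,o,t)$ with $j\in[B]$ and $(o,t)$ an input. The rounds $jM,\ldots,jM+M-1$ evaluate $\varphi(j,o,t)$: in them, $f_{l,i}$ advances on the variables of $j$, $o_i$, and $t_i$. The last step of these $M$ rounds is modified. It is defined only if advancing leaves the program in the state false, and then it returns $\gamma_0$. Thus the run of $(o,t)$ is defined, and ends at $\gamma_0$, if and only if $\varphi(j,o,t)$ is false for every $j$.

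Let $\theta=2LB^2$, and append a layer with a vertex $v_{o,t}$ for each input. This vertex is entered by one arc, from $(o+Lt,\gamma_0)$, of length $\theta-L\|t\|^2$. Pair $(o,\gamma_0)$ with $v_{o,t}$. By $(*)$, this pair is far if and only if $\varphi(j,o,t)$ is true for some $j$. The size is $O(M^4B^6)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intervals}]
We may assume $\varepsilon<1/6$. Apply Lemma~\ref{lem:formula} and then Lemma~\ref{lem:three}.

a) Take $q\geq2/\varepsilon$. An algorithm with exponent $2-\varepsilon$ would decide $\forall\xi\,\exists\zeta\,\varphi$ in $2^{\delta\nu}(\nu+M)^{O(1)}$ time, where $\delta=(1+1/q)(1-\varepsilon/2)\leq1-\varepsilon^2/4$.

b) An algorithm with exponent $7/6-\varepsilon$ would decide satisfiability in $2^{(1-6\varepsilon/7)\nu}(\nu+M)^{O(1)}$ time.
\end{proof}

We do not know whether the exponent $2$ follows from the CNF hypothesis alone, and short certificates are an obstacle to proving it. Consider problem (2) on a system without negative cycles. Values for the integer unknowns extend to a feasible solution exactly when they respect the shortest path distances between these unknowns. So infeasibility is witnessed by a cycle of at most $n$ integer unknowns whose distances, rounded down, have a negative sum. The corresponding paths with at most $\sqrt n$ arcs can be listed. The others are all hit by $O(\sqrt n\log n)$ vertices, whose incoming and outgoing shortest path trees can be listed as well. Both answers therefore have certificates that are checked in $O(m+n^{3/2}\log n)$ time. By the argument of Carmosino et al.~\cite{Carmosino}, a deterministic reduction from CNF-SAT that gave an exponent above $3/2$ would yield a nondeterministic algorithm for unsatisfiability that is exponentially faster than exhaustive search.

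\end{document}
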